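# The Cost of Submodular Adoption: Tight Oracle Bounds for Choosing a Seed

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the information adoption model of Jin et al., a message spreads by independent cascade, and each node adopts it with a probability that is a submodular function of its active neighborhood. Their polling algorithm is nearly linear for triggering adoption functions, but its bound for general functions is larger by a factor $n/OPT$. We show that this factor is necessary. Charge one operation for evaluating a function on a set that differs in one element from any earlier set. Then choosing one seed within a factor $\alpha$ takes $\Omega(nm/(\alpha^3 OPT))$ operations, provided $m\gtrsim n\alpha\log 2\alpha$, $\alpha^3\log n\lesssim m/OPT\lesssim n$ and $OPT\le n/4$. This holds even if each function is preprocessed into a polynomial-size summary. With such summaries, a new polling algorithm matches the bound up to logarithmic factors. Without them, for one seed, accuracy $1-\epsilon$ and confidence $1-1/n$, the bound $nm\log n/(\epsilon^2OPT)$ of Jin et al. is optimal up to a constant, in the range above with $\alpha=1$ and $OPT\gtrsim\epsilon^{-2}\log n$. Under the Orthogonal Vectors conjecture, nearly quadratic time is needed even for an explicitly given function.

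**Keywords:** Information adoption; Influence maximization; Lower bound; Dynamic oracle

## 1 Introduction

Reverse sampling solves influence maximization in nearly linear time [6, 21]. Jin et al. [14] carried the method over to a model that separates forwarding a message from adopting it. For $k$ seeds in a network with $n$ nodes and $m$ edges, they state two bounds for a $(1-1/e-\epsilon)$ approximation:

$$O\Big(\frac{k(n+m)\log n}{\epsilon^2}\Big)\ \text{ for triggering functions},\qquad O\Big(\frac{knm\log n}{\epsilon^2\,OPT}\Big)\ \text{ for submodular functions}.$$

The second bound can be quadratic, although it assumes that adoption functions are evaluated in constant time. It is natural to suspect the analysis. The following example suggests a real obstacle.

**Motivating Example:** *A charity can hire one ambassador to win over a sponsor. Through a few mailing lists, each candidate reaches a large crowd of the sponsor's contacts. The crowds have equal size, but all except one are largely redundant in the sponsor's eyes. Small samples of the crowds look alike, so the charity must assemble much of each crowd to assess it.*

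To make this a proof, we must exclude algorithms that assess many crowds together, reuse earlier sets, or study the sponsor in advance. Our contributions are as follows. The parameter ranges are given in the theorems.

- We prove that an $\alpha$ approximation needs $\Omega(nm/(\alpha^3OPT))$ oracle operations, already for $k=1$ and even after preprocessing (Theorem 3.1). In particular, every constant factor needs $\Omega(n^2)$ operations on some networks with $O(n)$ edges.
- For $k=1$ and no preprocessing, we show that the second bound above is the optimal number of operations for accuracy $1-\epsilon$, including its factors $\epsilon^{-2}$ and $\log n$ (Theorem 3.2). Under the Orthogonal Vectors conjecture, the quadratic barrier persists without an oracle (Theorem 3.3).
- We show that the exponent 3 is correct when preprocessing is allowed. An $O(\alpha\log^{4/3}n)$ approximation takes $\tilde O(kn+knm/(\alpha^3OPT))$ operations (Theorem 4.1).

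## 2 Related Work

Earlier work falls into two groups: (1) fast seed selection and (2) the oracle complexity of submodular functions.

In the first group, Borgs et al. [6] introduced polling and proved a linear lower bound, and Tang et al. [21] refined the algorithm. Seddighin [19] and Zhang [24] recently removed the factor $k$ for classical influence maximization. Cohen [9] treats a family of submodular aggregation rules, and Spaeh et al. [20] treat general diffusion models. We know of no earlier superlinear lower bound for adoption maximization.

In the second group, our cost model is the dynamic oracle of Blikstad et al. [5], who proved deterministic $\Omega(n\log n)$ bounds for matroid intersection and union. Banihashem et al. [3] proved quadratic bounds for matroid problems when each query pays for its whole size. They note that their proofs do not directly extend to dynamic oracles.

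Our hard functions are the matroids of Balcan and Harvey [2], with each element replaced by many copies. The new ingredient is Lemma 2, which bounds what an entire sequence of operations reveals about such a matroid. Preprocessing is handled by a multi-instance counting argument, as used for Yao's box problem [23, 7]. Theorem 3.2 uses the change of measure familiar from best-arm identification [17].

Our algorithm replaces each function by a simpler surrogate, as in [12, 11]. It also uses the prices of greedy set cover [8], Cohen's pruned reverse searches [10], and the stopping idea of [6].

## 3 The Framework and Its Lower Bounds

This section defines the task and its cost, builds the hard adoption functions, and proves the lower bounds.

### 3.1 Framework & Cost Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge n$ edges. Each edge $e$ is live independently with probability $p(e)$. Let $\mathrm{Reach}(S)$ be the set of nodes reachable from $S$ along live edges, and let $U_v$ consist of $v$ and its in-neighbors.

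Each node has a monotone submodular function $f_v:2^{U_v}\to[0,1]$ with $f_v(\emptyset)=0$, whose values are rationals of $O(\log n)$ bits. We read Assumption 1 of [14] as weak monotonicity, as the examples there require. The adoption spread is

$$F(S)=\sum_{v\in V}\mathbb E\, f_v(U_v\cap \mathrm{Reach}(S)).$$

**Problem 1.** *Let $OPT=\max_{|S|\le k}F(S)>0$. An $\alpha$ approximation is a set $S$ with $|S|\le k$ and $F(S)\ge OPT/\alpha$.*

**Operations.** The graph and its probabilities are explicit. For each $v$ the algorithm has a collection of created subsets of $U_v$, initially only $\emptyset$. An *operation* takes any created set, inserts or deletes one element, adds the result to the collection, and returns its value under $f_v$.

An algorithm that writes out its arguments, or edits earlier ones element by element, takes time at least its number of operations, even if evaluation is free. In upper bounds, operations and arithmetic take unit time.

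**Summaries.** A *summary* of $f_v$ is a string of $n^c$ bits computed from $f_v$ alone, with no time limit. It may list *prepared* sets as bit vectors, and these count as already created.

**Observation 1.** *For $k=1$, given $OPT$ up to a constant factor, the algorithm of [14] attains $(1-\epsilon)OPT$ with probability $1-1/n$ using $O(nm\log n/(\epsilon^2OPT))$ expected operations.*

*Proof.* The algorithm draws $O(n\log n/(\epsilon^2OPT))$ polls. Each picks a uniform node $v$ and a live-edge graph, and evaluates $f_v(U_v\cap\mathrm{Reach}(x))$ for all $x$. By the Chernoff bound, every $F(\{x\})$ is then estimated within $\epsilon\,OPT/2$. A poll takes at most $n|U_v|$ operations, which is $n+m$ in expectation. ∎

A poll runs $|U_v|$ graph searches. A direct implementation therefore takes $O(m/n)$ times this bound in time, a factor not counted in [14, Theorem 4.3]. For $m=O(n)$ the two bounds agree.

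### 3.2 A Special Class of Adoption Functions

Fix integers $a\ge2$ and $t\ge1$, and put $r=at$. Let $(A_z)_{z\in Z}$ be subsets of size $r$ of a set $U$, and write $A(J)=\bigcup_{z\in J}A_z$. Call the family *spread* if

$$|A(J)|\ge (r-t/2)|J|\qquad\text{whenever } |J|\le 6a.$$

For a spread family, define $\psi(Q,J)=|Q\cup A(J)|-(r-t)|J|$ for $Q\subseteq U$ and $J\subseteq Z$. This is a coverage function of the pair $(Q,J)$ minus a modular function, so

$$\psi(Q,J)+\psi(Q',J')\ge\psi(Q\cup Q',J\cup J')+\psi(Q\cap Q',J\cap J').\tag{3.1}$$

Spreadness gives

$$\psi(Q,J)\ge t|J|/2\qquad\text{for } |J|\le6a.\tag{3.2}$$

For $L\subseteq Z$, let

$$\rho_L(Q)=\min\Big\{r,\ \min_{J\subseteq L,\ |J|\le2a}\psi(Q,J)\Big\}.$$

The first lemma is essentially due to [2]. We include its short proof.

**Lemma 1.** *The function $\rho_L$ is monotone and submodular, and $0\le\rho_L(Q)\le|Q|$. Moreover, $\rho_L(A_z)=t$ for $z\in L$, and $\rho_L(A_z)=r$ for $z\notin L$.*

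*Proof.* Monotonicity is clear. The two bounds follow from (3.2) and the choice $J=\emptyset$.

If $\rho_L(Q)$ or $\rho_L(Q')$ equals $r$, monotonicity gives the submodular inequality for $Q,Q'$. Otherwise apply (3.1) to minimizers $J,J'$. We have $\psi(Q\cup Q',J\cup J')\ge\rho_L(Q\cup Q')$, by definition if $|J\cup J'|\le2a$ and by (3.2) otherwise. The intersection term is at least $\rho_L(Q\cap Q')$.

Finally, $\psi(A_z,\emptyset)=r$ and $\psi(A_z,\{z\})=t$. Any larger $J$ containing $z$ gives at least $t$, by (3.2). A nonempty $J$ not containing $z$ gives at least $(r-t/2)(|J|+1)-(r-t)|J|\ge r$. ∎

If $\rho_Z(Q)<r$, let $J(Q)$ be an inclusion-minimal minimizer of $\psi(Q,\cdot)$ over $|J|\le2a$. Otherwise let $J(Q)=\emptyset$. This set does not depend on $L$. A single $J(Q)$ may contain many indices, but the next lemma shows that new indices cost $\Omega(t)$ operations each on average.

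**Lemma 2.** *(i) The value $\rho_L(Q)$ is determined by $Q$ and $L\cap J(Q)$.*

*(ii) Suppose sets are created from $\emptyset$ in $K$ steps, each changing at most one element of an earlier set. Then the union of their sets $J(Q)$ has size at most $8K/t+4a$. It is empty if $K\le t/2$.*

*Proof.* (i) If $\rho_Z(Q)=r$, then $\rho_L(Q)=r$ for every $L$. Otherwise, by (3.2), $J(Q)$ minimizes $\psi(Q,\cdot)$ over all $|J|\le6a$. So (3.1) gives $\psi(Q,J\cap J(Q))\le\psi(Q,J)$ for every $|J|\le2a$. Hence only subsets of $L\cap J(Q)$ matter. This also shows that $J(Q)$ is unique.

(ii) The steps form a tree with $K$ edges. Cut an Euler tour of it into $\lceil2K/r\rceil$ pieces of at most $r$ steps. Fix a piece, and let $Q^*$ be the union of its sets. Every set $Q$ of the piece satisfies $|Q^*\setminus Q|\le r$.

Let $J^*$ minimize $\psi(Q^*,\cdot)$ over $|J|\le6a$. Consider a set $Q$ of the piece with $J(Q)\neq\emptyset$. Then

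$$\psi(Q^*,J^*)\le\psi(Q,J(Q))+r<2r,$$

so $|J^*|<4a$ by (3.2). Thus $|J(Q)\cup J^*|\le6a$, and (3.1) yields

$$\psi(Q,J(Q)\cap J^*)\le\psi(Q,J(Q))+\psi(Q^*,J^*)-\psi(Q^*,J(Q)\cup J^*)\le\psi(Q,J(Q)).$$

By minimality, $J(Q)\subseteq J^*$. Each piece therefore contributes at most $4a$ indices, for a total of at most $4a(2K/r+1)$.

If $K\le t/2$, every set has $\psi(Q,\emptyset)=|Q|\le t/2$. By (3.2), $\emptyset$ is then a minimizer. ∎

**A spread family.** Put $t_0=2\lceil\log_2|Z|\rceil+4$, $r_0=at_0$ and $h=66a^2$. Take a grid with $r_0$ columns of $h$ cells. For each $z$, let $B_z$ consist of an independent uniform cell from every column.

Reveal the choices of $j\le6a$ given sets one at a time. Each choice repeats an earlier cell with conditional probability at most $6a/h=1/(11a)$. The probability of at least $jt_0/2$ repeats is at most

$$\binom{jr_0}{jt_0/2}(11a)^{-jt_0/2}\le(2e/11)^{jt_0/2}\le(4|Z|)^{-j}.$$

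By a union bound, some outcome has fewer repeats for all such collections. Fix that outcome. Replace each cell by $b$ elements, and let $A_z$ consist of the elements in the cells of $B_z$. This family is spread with $t=bt_0$, and $|U|=66a^3t$.

### 3.3 Computational Complexity

Let $C_0$ be a sufficiently large constant, depending only on $c$, and let $n$ be large. Call $(n,m,w,\alpha)$ *admissible* if $\alpha\ge1$, $w$ is a positive integer, and

$$m\ge C_0\,n\alpha\log(2\alpha),\qquad C_0\,\alpha^3\log n\le m/w\le n/2,\qquad w\le n/4.$$

**The network.** Put $a=\lfloor\alpha\rfloor+1$ and $N=\lfloor n/4\rfloor$, and suppose $N\le|Z|\le n^{c+2}$. Use the family above with the largest $b$ such that $|U|\le m/(2w)$. Admissibility gives $b\ge1$ and

$$t=\Theta\big(m/(\alpha^3w)\big).\tag{3.3}$$

Let $\gamma=\max\{1,\lfloor\log_h\sqrt n\rfloor\}\le t_0$. Split the columns into $\lceil r_0/\gamma\rceil=O(a\log a)$ groups of at most $\gamma$ columns. The network has five layers.

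1. There are $N$ *sources*, each labelled by an index $z\in Z$. A source points to the bundle describing $B_z$ in each group.
2. There is a *bundle* for each group and each choice of one cell per column of that group. It points to the hubs of the chosen cells.
3. There is a *hub* for each cell. It points to the $b$ elements of the cell.
4. The elements of $U$ are nodes, and each points to every target.
5. There are $w$ *targets*.

Edges into targets have probability 0, and the other edges have probability 1. A target $v$ has $f_v(A)=\rho_{L_v}(A\cap U)/r$ for some $L_v\subseteq Z$. All other adoption functions are zero.

The bundles, and also their outgoing edges, number at most $r_0h+r_0\sqrt n$. Admissibility therefore gives at most $n$ nodes and $m$ edges in total. Pad to exactly these numbers with extra nodes and with probability-0 edges into non-targets.

A source labelled $z$ reaches exactly $A_z$ in $U$. By Lemma 1, it collects $1/a$ from each target with $z\in L_v$ and $1$ from each other target. Every other node reaches at most $\gamma b\le t$ elements of $U$, so its spread is at most $w/a$.

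**Theorem 3.1.** *Fix an integer $c\ge1$, and let $(n,m,w,\alpha)$ be admissible. Consider instances with $n$ nodes, $m$ edges, $k=1$ and $OPT=w$. An algorithm that finds an $\alpha$ approximation on each of them with probability at least $2/3$ uses*

$$\Omega\Big(\frac{nm}{\alpha^3\,OPT}\Big)$$

*expected operations on one of them, even if it is given summaries of $n^c$ bits.*

*Proof.* Suppose the expected number is always at most $K/6$. Stopping the algorithm after $K$ operations leaves success probability at least $1/2$.

Put $\ell=n^{c+1}$ and $Z=[\ell]\times[N]$. For $\sigma\in[N]^\ell$, give every target the set

$$L=Z\setminus\{(i,\sigma_i):i\in[\ell]\}.$$

Let $G_i$ be the network whose $j$th source is labelled $(i,j)$. In $G_i$ we have $OPT=w$, and source $\sigma_i$ is the only $\alpha$ approximation. The summaries of the targets do not depend on $i$, and together they have at most $\ell$ bits. The other summaries do not depend on $\sigma$.

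Run the algorithm on $G_1,\dots,G_\ell$ with independent coins. For every $\sigma$, all runs succeed with probability at least $2^{-\ell}$. Hence some fixed choice of coins recovers at least $(N/2)^\ell$ vectors $\sigma$.

The prepared sets of the targets can be built in at most $\ell$ steps. So all sets created for targets in all runs, restricted to $U$, arise from at most $\ell(K+1)$ steps. By Lemma 2, given the summaries, the runs can be simulated by asking whether $z\in L$ for at most

$$q=8\ell(K+1)/t+4a$$

distinct indices $z$. At most $\ell$ of the answers are negative. The summaries and the positions of the negative answers determine the output. Therefore

$$(N/2)^\ell\le2^\ell\binom{\lfloor q\rfloor+\ell}{\ell}\le\big(2e(1+q/\ell)\big)^\ell.$$

Thus $q/\ell=\Omega(N)$. Since $\ell\ge4a$, we get $K=\Omega(Nt)$, and (3.3) completes the proof. ∎

Taking $\alpha$ constant, $m=\Theta(n)$ and $w=\Theta(1)$ gives $\Omega(n^2)$ operations. So the bound of [14] for triggering functions cannot be extended to black-box submodular functions, whatever dependence on $k$ and $\epsilon$ is allowed. We next recover the remaining factors of Observation 1.

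**Theorem 3.2.** *Let $(n,m,w,1)$ be admissible, $0<\epsilon\le1/16$, $0<\delta\le1/64$, and $w\ge C_0\epsilon^{-2}\log(n/\delta)$. Consider instances with $n$ nodes, $m$ edges, $k=1$ and $w/2\le OPT\le w$. An algorithm without summaries that attains $(1-\epsilon)OPT$ on each of them with probability at least $1-\delta$ uses*

$$\Omega\Big(\frac{nm\log(1/\delta)}{\epsilon^2\,OPT}\Big)$$

*expected operations on one of them.*

*Proof.* Here $a=2$. Take $Z=[N]$, label source $z$ by $z$, and put $X_{z,v}=\mathbf 1[z\notin L_v]$. Source $z$ has spread $(w+\sum_vX_{z,v})/2$, so $w/2\le OPT\le w$.

Under $P_0$, all bits $X_{z,v}$ are independent and fair. Under $P_z$, the bits of row $z$ instead have mean $1/2+4\epsilon$. By Hoeffding's inequality, with $P_z$-probability at least $1-\delta$, every row average differs from its mean by less than $\epsilon$. Source $z$ then exceeds every other node by more than $\epsilon w$. So under $P_z$ the algorithm outputs $z$ with probability at least $1-2\delta$.

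By Lemma 2, $K_v$ operations at target $v$ can be simulated by reading at most $24K_v/t$ of its bits. Let $K$ be the expected total number of operations under $P_0$, and let $R_z$ count the bits read in row $z$. Then $\sum_z\mathbb E_0R_z\le24K/t$. Hence some $z$ has $\mathbb E_0R_z\le48K/(tN)$ and is output with $P_0$-probability at most $1/2$.

Each bit read in row $z$ contributes $-\frac12\ln(1-64\epsilon^2)\le64\epsilon^2$ to the relative entropy between the transcripts under $P_0$ and $P_z$. The chain rule and data processing give

$$64\epsilon^2\,\mathbb E_0R_z\ \ge\ \tfrac12\ln\tfrac1{2\delta}-\ln2\ \ge\ \tfrac14\ln\tfrac1\delta.$$

Thus $K=\Omega(Nt\,\epsilon^{-2}\log(1/\delta))$, and (3.3) applies. ∎

For $\delta=1/n$ this matches Observation 1 up to a constant. When $m=\Theta(n)$, it also matches the running time.

The last bound removes the oracle. The Orthogonal Vectors (OV) conjecture concerns two lists of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$. It says that, for every $\eta>0$, no randomized $O(N^{2-\eta})$-time algorithm decides whether some vector of the first list is orthogonal to some vector of the second. It follows from the randomized Strong Exponential Time Hypothesis [22].

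**Theorem 3.3.** *Assume the OV conjecture, and fix constants $\alpha\ge1$ and $\eta>0$. No $O(n^{2-\eta})$-time algorithm finds an $\alpha$ approximation with probability $2/3$ for $k=1$ and $m=\tilde O(n)$. This holds even if only one adoption function is nonzero, and it is given as a program of size $\tilde O(n)$ that executes any $K$ operations in $\tilde O(K)$ time.*

*Proof.* Let the lists be $x_0,\dots,x_{N-1}$ and $Y$. Put $a=\lfloor\alpha\rfloor+1$, $\kappa=\lceil\log_2N\rceil$, $t_0=200a^3\kappa$, $r_0=at_0$ and $b=N$. Choose a prime $h\in[r_0,2r_0]$.

For $0\le z<N$, let $p_z\in\mathbb F_h[X]$ have the binary digits of $z$ as its coefficients. Put $B_z=\{(i,p_z(i)):0\le i<r_0\}$. Two such sets share fewer than $\kappa$ cells, and $\binom j2\kappa\le jt_0/2$ for $j\le6a$. So replacing each cell by $b$ elements gives a spread family with $t=bt_0$.

Use one target, and join each source directly to its hubs. The network has $\tilde O(N)$ nodes and edges. Let $L$ consist of those $z$ for which $x_z$ is orthogonal to no vector of $Y$. If an orthogonal pair exists, every $\alpha$ approximation is a source outside $L$, and this can be checked in $\tilde O(N)$ time.

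It remains to give the program. It stores both lists. It keeps each created set $Q$ in a persistent search tree, together with the number of its elements in each cell. These counts determine $\psi(Q,\cdot)$.

Suppose $z\in J(Q)$. Then $|Q|<r+2ar\le3ar$. By minimality, more than $t$ elements of $A_z$ lie in $Q\cup A(J(Q)\setminus\{z\})$. Hence

$$|A_z\cap Q|>t-2a\kappa b\ge t/2.$$

Call a cell *rich* if it has at least $b/(4a)$ elements in $Q$. There are at most $12a^3t_0$ rich cells. The other cells of $B_z$ contribute at most $t/4$ elements, so more than $t_0/4$ cells of $B_z$ are rich.

Given $P$ distinct points of $\mathbb F_h^2$, the Guruswami–Sudan algorithm [13] lists all polynomials of degree at most $\kappa$ through more than $\sqrt{\kappa P}$ of them, in time polynomial in $P$, $\kappa$ and $h$. Here $t_0/4>\sqrt{12a^3t_0\kappa}$. So if $|Q|<3ar$, we obtain in polylogarithmic time a list containing $J(Q)$. Trying its subsets of size at most $2a$ finds $J(Q)$. If $|Q|\ge3ar$, then $J(Q)=\emptyset$.

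The program decides whether $z\in L$ by scanning $Y$, the first time that $z$ appears in some $J(Q)$. It then evaluates $\rho_L(Q)$ by Lemma 2(i). By Lemma 2(ii), $K$ operations cause $O(K/t)$ scans. As $t\ge N$, the total time is $\tilde O(K)$. ∎

## 4 A Polling Based Algorithm Matching the Trade-off

For a triggering function, a poll need only record whether a node reaches the triggering set. For a general function, the algorithm of [14] records everything the node reaches in $U_v$. We interpolate by recording at most $D$ elements.

- **A $D$-trigger** on $U$ is a set $T\subseteq U$ with a monotone submodular function $\phi:2^U\to[0,1]$ such that $\phi(\emptyset)=0$ and $\phi(A)=\phi(A\cap T)\ge\min\{1,|A\cap T|/D\}$.

### 4.1 An Estimation of F(S)

Write $H_d=\sum_{j\le d}1/j$.

**Lemma 3.** *Let $f$ be monotone and submodular on a $d$-element set $U$, with $f(\emptyset)=0$. Let $D\ge1$ be an integer, $\tau>0$, and $\beta=\lceil(dH_d/D)^{1/3}\rceil$. There is a random $D$-trigger with $T\subseteq U^\tau:=\{u:f(\{u\})>\tau/d\}$ such that*

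$$\mathbb E\phi(A)\le4f(A)/\tau\ \text{ for all } A,\qquad \mathbb E\phi(A)\ge1/5\ \text{ if } f(A)\ge4\beta\tau.$$

*Proof.* Put $s=d/\beta^2$, so that $sH_d/D\le\beta$.

*Clusters.* Start with $R=U^\tau$. Call a nonempty $C\subseteq R$ eligible if $f(C)\le\tau\min\{1,|C|/s\}$. While an eligible set exists, remove from $R$ one that minimizes $f(C)/|C|$. Call it a *cluster*, and give its elements the price $\pi_u=f(C)/|C|$. From now on $R$ denotes the remainder. If $f(A)\le\tau$, then

$$\sum_{u\in A\cap U^\tau\setminus R}\pi_u\le H_df(A),\qquad |A\cap R|\le sf(A)/\tau.\tag{4.1}$$

Indeed, while $j\ge1$ elements of $A$ remain, the next price is at most $f(A)/j$. This is immediate if these elements form an eligible set. Otherwise $f(A)/j>\tau/s$, which is at least every price. Summing gives the first inequality. The second holds because $A\cap R$ is not eligible.

*Contraction.* Call the clusters and $R$ *blocks*. Define

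$$c_C=f(C),\quad\lambda_C=\max\{1,|C|/s\},\qquad c_R=\beta\tau,\quad\lambda_R=\beta.$$

Let $W$ be a union of clusters, each included independently with probability $q_C=\min\{1,\lambda_C/\beta\}$. Eligibility gives $\lambda_Cf(C)\le\tau|C|/s$, so

$$\mathbb Ef(W)\le\tau d/(s\beta)=\beta\tau.$$

Write $f_W(A)=f(A\cup W)-f(W)$. We claim that

$$\sum_C\lambda_C\,\mathbb Ef_W(A\cap C)\le\beta f(A).\tag{4.2}$$

Clusters with $q_C=1$ contribute zero, and the others have $\lambda_C=\beta q_C$. Let $\Delta_C$ be the marginal value of $A\cap C$ given the part of $A\cap W$ lying in earlier clusters. Then $f_W(A\cap C)\le\Delta_C$, and $\Delta_C$ is independent of whether $C$ is included. Telescoping gives $\sum_Cq_C\,\mathbb E\Delta_C=\mathbb Ef(A\cap W)\le f(A)$, which proves (4.2).

*The trigger.* Given $W$, keep each block $B$ independently with probability $c_B/(\beta\tau)$. Call $u\in B$ *large* if $\lambda_Bf_W(\{u\})\ge c_B$. From each kept block, put all large elements into $T$, and each other element independently with probability $1/\lambda_B$. Define

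$$Y_B(A)=\min\Big\{1,\ \frac{|A\cap T\cap B|}{D}+\frac{\lambda_B}{c_B}f_W(A\cap T\cap B)\Big\},\qquad\phi=\min\Big\{1,\sum_BY_B\Big\}.$$

Sums and truncations preserve monotone submodularity, so this is a $D$-trigger. Conditional on $W$ and on keeping $B$, we have

$$\Big(1-\frac1e\Big)\min\Big\{1,\frac{f_W(A\cap B)}{c_B}\Big\}\le\mathbb EY_B(A)\le\frac{\lambda_B}{c_B}f_W(A\cap B)+\frac{|A\cap B|}{\lambda_BD}.\tag{4.3}$$

If $A\cap B$ has a large element, then $Y_B(A)=1$ and both bounds hold. Otherwise the upper bound follows from monotonicity and the sampling rate. For the lower bound, let $y_u$ be the successive marginals of $f_W$ along an ordering of $A\cap B$. They sum to $f_W(A\cap B)$, and $\lambda_By_u<c_B$. By submodularity,

$$Y_B(A)\ge1-\prod_{u\in A\cap T\cap B}(1-\lambda_By_u/c_B).$$

The expectation of the right side is $1-\prod_{u\in A\cap B}(1-y_u/c_B)\ge1-e^{-f_W(A\cap B)/c_B}$. This proves (4.3).

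*First assertion.* We may assume $f(A)\le\tau$. By (4.3),

$$\beta\tau\,\mathbb E\phi(A)\le\sum_B\lambda_B\,\mathbb Ef_W(A\cap B)+\sum_B\frac{c_B|A\cap B|}{\lambda_BD}.$$

The first sum is at most $2\beta f(A)$, by (4.2) and $\lambda_R=\beta$. Since $c_C/\lambda_C\le s\pi_u$ for $u\in C$, (4.1) bounds the second sum by $(s/D)(H_d+1)f(A)\le2\beta f(A)$.

*Second assertion.* If $f(A)\ge4\beta\tau$, then $f(A\cap U^\tau)\ge3\beta\tau$. With probability at least $1/2$ we have $f(W)\le2\beta\tau$, and then $f_W(A\cap U^\tau)\ge\beta\tau$.

Every cluster satisfies $f_W(A\cap C)\le c_C$. So for such $W$, subadditivity and (4.3) give $\sum_B\mathbb E[Y_B(A)\mid W]\ge1-1/e$. The $Y_B(A)$ are independent given $W$, and $\phi\ge1-\prod_B(1-Y_B)$. Hence

$$\mathbb E\phi(A)\ge\tfrac12\big(1-e^{-(1-1/e)}\big)>\tfrac15.\qquad∎$$

**The summaries.** Apply Lemma 3 to $f=f_v$, with $d=|U_v|$ and $D=D_v=\lceil|U_v|/\alpha^3\rceil$. By Hoeffding's inequality and a union bound over the $2^d$ sets, some $O(d^3)$ samples have an average $\bar\phi_\tau$ within $1/(20d)$ of $\mathbb E\phi$ everywhere. This average vanishes on sets missing $U^\tau$. Therefore $\bar\phi_\tau(A)\le5f_v(A)/\tau$ always, and $\bar\phi_\tau(A)\ge1/8$ if $f_v(A)\ge4\beta\tau$.

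Define $\hat f_v=\sum_\tau64\beta\tau\,\bar\phi_\tau$. The sum runs over those powers of two $\tau$ for which $4\beta\tau\le f_v(A)<8\beta\tau$ holds for some $A$. There are $O(\log n)$ of them. Then

$$f_v\le\hat f_v\le O(\alpha\log^{4/3}n)\,f_v.\tag{4.4}$$

The lower bound comes from the scale belonging to $A$. For the upper bound, the scales $\tau\le f_v(A)$ contribute at most $128\beta f_v(A)$ in total. Each of the $O(\log n)$ scales between $f_v(A)$ and $df_v(A)$ contributes at most $320\beta f_v(A)$. Larger scales have $A\cap U^\tau=\emptyset$.

Thus $\hat f_v$ is a weighted sum of $D_v$-triggers of total weight at most $32f_v(U_v)$. The summary lists these triggers with their weights, blocks and coefficients, with each $W$ as a prepared set and $f_v(W)$ recorded. It has at most $n^5$ bits for large $n$.

### 4.2 Seed Set Selection

Let $\Lambda$ be the total weight of all triggers of all nodes.

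**Algorithm 1** Polling with $D$-triggers

```
for M = 1, 2, 4, ... do
    repeat M times, independently:
        Choose a trigger (T, φ), of some node v, in proportion to its weight.
        for each u in T do
            Search backwards from u along live edges, keeping the
            edge results for the rest of this poll.
            Do not label or expand a node that already has D_v labels.
            Give the label u to every other node visited.
    Let Φ(S) be the sum, over the M polls, of φ(labels of nodes in S).
    Find S with |S| ≤ k and Φ(S) at least half the maximum.
    if Φ(S) ≥ θ then return S
```

Here $\theta$ is a sufficiently large constant times $k\log n$. To find $S$ we use the threshold greedy algorithm [1]. For a monotone submodular function under a cardinality constraint, it attains half the optimum in $O(\log n)$ passes, each computing one marginal gain per node.

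**Theorem 4.1.** *For every $\alpha\ge1$ and $k$, Algorithm 1 with the summaries above returns an $O(\alpha\log^{4/3}n)$ approximation with probability at least $1-1/n$. Put $\Gamma=1+m/(\alpha^3OPT)$. In expectation it uses $\tilde O(kn\Gamma)$ operations and $\tilde O(km\Gamma)$ time.*

*Proof.* Let $\hat F$ be the spread under the functions $\hat f_v$, let $\widehat{OPT}\ge OPT$ be its optimum, and put $\mu=\widehat{OPT}/\Lambda$. Averaging over single seeds gives $OPT\ge\frac1n\sum_vf_v(U_v)$, so $1/(32n)\le\mu\le1$.

*Polls.* Each node $x$ receives as labels all the elements of $T$ that it reaches, or else $D_v$ of them. Indeed, suppose $x$ reaches $u$ but is not labelled by it. Then some node on the path already had $D_v$ labels. So $x$ reaches $D_v$ earlier elements and, by induction, already had $D_v$ labels too.

Since $\phi=1$ on any $D_v$ elements of $T$, a poll contributes exactly $X(S)=\phi(T\cap\mathrm{Reach}(S))$ to $\Phi(S)$. Its mean is $\hat F(S)/\Lambda$.

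Node $x$ receives at most $D_vX(\{x\})$ labels. Also $D_v\le1+|U_v|/\alpha^3$, and each $v$ is chosen with probability at most $32/\Lambda$. So the expected number of labels at $x$ in one poll is at most

$$\mu+\frac{32(n+m)}{\alpha^3\Lambda}=O(\mu\Gamma).\tag{4.5}$$

*Approximation.* Write $\bar\Phi(S)=M\hat F(S)/\Lambda$. There are $O(\log n)$ rounds with $M\mu\le10\theta$. By Chernoff and union bounds, with probability at least $1-1/n$ all these rounds satisfy

$$|\Phi(S)-\bar\Phi(S)|\le\bar\Phi(S)/2+\theta/10\qquad\text{for all }|S|\le k.$$

On this event the selected set has $\Phi(S)\ge M\mu/4-\theta/20$. So the algorithm stops by the first round with $M\mu\ge5\theta$. When it stops, $\Phi(S)\ge\theta$, and hence

$$M\mu\le4.2\,\Phi(S)\le7\,\bar\Phi(S).$$

Thus $\hat F(S)\ge\widehat{OPT}/7$, and (4.4) gives the ratio.

*Cost.* By the Chernoff bound for an optimal set, each round with $M\mu\ge5\theta$ stops with probability at least $3/4$. The expected number of polls is therefore $O(\theta/\mu)=O(n\theta)$. Whether a round is run is independent of its polls. So by (4.5), each node receives $O(\theta\Gamma)$ labels in expectation overall.

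Labelling a node scans its incoming edges once, and every element of $T$ has a label. The searches therefore take $\tilde O(m\theta\Gamma)$ expected time.

During selection, for each poll and block, we keep the created set consisting of $W$ and the labels of the chosen seeds in that block. We also keep the running sum of the $Y_B$. A marginal gain of $x$ then costs one insertion and $\tilde O(1)$ time per label of $x$. All passes together use $O(n\theta\Gamma\log n)$ expected operations. ∎

**Corollary 1.** *For admissible $(n,m,OPT,\alpha)$ with $\alpha\ge2$, $k=1$ and summaries of $n^5$ bits, the expected number of operations needed for an $\alpha$ approximation is*

$$\tilde\Theta\Big(\frac{nm}{\alpha^3\,OPT}\Big).$$

*Proof.* The lower bound is Theorem 3.1. For $\alpha\ge\log^2n$, apply Theorem 4.1 with $\alpha/\log^2n$ in place of $\alpha$. For smaller $\alpha$, use Observation 1 with $\epsilon=1/2$. ∎

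## 5 Conclusion

The factor $n/OPT$ that separates general from triggering adoption functions in [14] is necessary. In the stated ranges, the single-seed polling bound is the optimal number of operations up to a constant. With preprocessing, accepting a ratio $\alpha$ saves a factor $\alpha^3$ and no more, up to logarithms.

These results have limits. The lower bounds use $k=1$ and say nothing about the factor $k$. On dense networks we determine the number of operations, but the bounds on time differ by the average degree. The summaries of Section 4 may take exponential time to compute. Finally, the hard functions are specially constructed, and we do not show hardness for the three particular adoption functions studied in [14].
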